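# When Does Opportunistic Switching Help? Minimax Regret of Bandits with Outcome-Dependent Switching Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless panoramic streaming, a change of quality is charged only between two delivered frames, so the server can switch for free after a loss. We determine when such free switches help a learner whose environment is not i.i.d. For finite adversarial bandit games in which the last observation decides whether a switch is free, we define a *depth* $d\in\{1,2,\dots,\infty\}$ that is computable by linear programming. Up to logarithmic factors, the minimax regret is $T^{1/2}$ if and only if $d=1$, $T^{3/5}$ if and only if $d=2$, and $T^{2/3}$ if and only if $d=\infty$. The last rate is the same as when every switch is charged. If each arm occasionally reveals its state, the exponent is exactly $(2d-1)/(3d-1)$, and every depth occurs. We then consider panoramic delivery with arbitrary head motion and a lossy memoryless channel. A server that sees only whether each viewport arrived has regret of order $T^{2/3}$. A server that sees the prediction and transmission outcomes separately achieves order $T^{1/2}$, and with high probability pays for no switch.**

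***Index Terms*—Bandits with switching costs, adversarial bandits, minimax regret, interactive panoramic scene delivery.**

## I. Introduction

A server that streams an interactive panoramic scene chooses a portion of the scene and a quality level for every frame. The frame is lost if the portion misses the viewport or if the transmission fails. Steiger, Wu and Li [1] model this as a bandit problem with a new kind of switching cost, which is paid only when the frames on both sides of a quality change are delivered. Their algorithm, LOBOS, therefore switches *opportunistically* after a loss. Their analysis is for i.i.d. outcomes. They point out that real head motion is not i.i.d., and they leave open what is gained by observing the two causes of loss separately.

Free switches have the most to offer once the i.i.d. assumption is dropped. Switching costs then raise the minimax regret from order $T^{1/2}$ to order $T^{2/3}$ [2], [3]. If a constant fraction of frames is lost, the server has linearly many free switches, and one might expect the $T^{1/2}$ rate to return.

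In general it does not. A server that switches after losses lets the environment choose its switching times. If a loss on an arm tends to precede a good frame on that same arm, every free switch forfeits some quality. What the server needs is a free event that is equally likely on the arm it leaves and on the arm it joins. We show that the existence of such events, and the extent to which the environment can silence them, governs the regret.

### A. Related Work

*1) Interactive Panoramic Scene Delivery:* Separate prediction and transmission feedback was used in [4], [5]. Wu et al. [6] also use the reported head pose to evaluate every portion. These works treat i.i.d. models, where instance-dependent regret is logarithmic with or without the extra feedback. In our setting the second signal changes the exponent of $T$.

*2) Bandits with Switching Costs:* Block-based policies go back to Agrawal et al. [7]. For adversarial rewards, Arora et al. [2] obtain $O(T^{2/3})$ regret by batching. Dekel et al. [3] prove a matching lower bound up to a logarithmic factor, which Gan [8] has since sharpened. Characterizations are known for metric costs [9] and for feedback graphs [10]. In these models the cost of a switch does not depend on the outcomes, so their lower bounds do not cover the cost of [1]. Our lower bound is a reduction from [3]. Its closest predecessor is [11], where specially placed losses simulate a switching cost under a composite loss function.

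*3) Classification of Finite Games:* Finite partial monitoring has four possible minimax rates [12], whereas our games have infinitely many. Our balance condition is a form of detailed balance, and the iteration that defines the depth resembles facial reduction [13]. Linear conditions of a similar kind govern randomness extraction from adversarial sources [14].

### B. Our Contributions

1) We define the depth of a game and use it to characterize the bandit games with regret exponents $1/2$, $3/5$ and $2/3$. For games whose arms occasionally reveal their state we give a complete classification, with exponents $\frac12,\frac35,\frac58,\frac7{11},\dots,\frac23$ (Theorem 1).
2) We design the ***Bal**anced **S**witching **A**lgorithm* (BALSA), which makes the time of a switch almost independent of its direction.
3) We turn a certificate that balanced events are missing into a random trace that makes free switches costly (Lemma 5).
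4) We determine the minimax exponent of panoramic delivery, for quality minus switching cost, when one or both causes of loss are arbitrary, under both one-bit and two-bit feedback (Theorem 2).

Section II defines the games and their depth, and Section III describes BALSA. Section IV proves the classification. Section V treats panoramic delivery, and Section VI lists what remains open.

## II. Problem Setting

### A. Games with Outcome-Dependent Switching Costs

A *game* has $K\ge2$ arms, a finite state set $\Theta$, a finite observation set $\mathcal O$, and observation laws $W_a(\cdot\mid\theta)$. The server knows the game and the horizon $T$. An unknown *trace* $\theta_1,\dots,\theta_T$ is fixed in advance.

In slot $t$ the server chooses an arm $A_t$, possibly at random, based on its past arms and observations. It then sees a fresh draw $O_t\sim W_{A_t}(\cdot\mid\theta_t)$ and earns $r(A_t,O_t)\in[0,1]$. We write $r_a(\theta)$ for the mean reward of arm $a$ in state $\theta$.

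Playing $a$ with observation $o$ and then $b$ with observation $o'$ costs $c(a,o,b,o')\in[0,1]$, which is zero if $a=b$. For $a\ne b$ there is a set $F_{ab}\subseteq\mathcal O$ of *free observations* such that, for a constant $c_{\min}>0$,

$$c(a,o,b,o')=0\ \text{ if } o\in F_{ab},\qquad c(a,o,b,o')\ge c_{\min}\ \text{ if } o\notin F_{ab}\text{ and } r(b,o')>0. \tag{1}$$

Ordinary switching costs have $F_{ab}=\emptyset$. In [1], $F_{ab}$ consists of the lost frames when $a$ and $b$ differ in quality, and is all of $\mathcal O$ otherwise. The regret is

$$\mathrm{Reg}(T)\triangleq\max_a\sum_{t=1}^T r_a(\theta_t)-\mathbf E\Big[\sum_{t=1}^T r(A_t,O_t)-\sum_{t=2}^T c(A_{t-1},O_{t-1},A_t,O_t)\Big].$$

Let $\mathrm{Reg}^*(T)$ be its infimum over policies of the maximum over traces. We omit the variance term of [1], because mean-variance objectives do not in general admit sublinear regret on arbitrary sequences [15]. Constants, and the powers of $\log T$ hidden in $\widetilde O$ and $\widetilde\Theta$, may depend on the game.

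A game is a *bandit game* if the following hold.

- The state $\theta=(\theta^0,\theta^1,\dots,\theta^K)$ ranges over a product set, and $W_a$ depends only on the *local state* $(\theta^0,\theta^a)$. We call $\theta^0$ the shared state.
- For every $a$ and $\theta^0$, one value of $\theta^a$ gives arm $a$ mean reward zero and another gives it positive mean reward.

A bandit game is *revealing* if, for each arm and each of its local states, some observation is possible in that local state and in no other.

For functions $\psi$ on $\mathcal O$ and $f$ on $\Theta$, we write

$$W_a\psi(\theta)\triangleq\sum_o W_a(o\mid\theta)\psi(o),\qquad fW_a(o)\triangleq\sum_\theta f(\theta)W_a(o\mid\theta).$$

### B. Clocks and Depth

Fix two arms $a\ne b$ and a set $S\subseteq\Theta$. A *clock on $S$* is a pair of functions $\psi_a,\psi_b:\mathcal O\to[0,1]$, supported on $F_{ab}$ and $F_{ba}$ respectively, such that

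$$W_a\psi_a(\theta)=W_b\psi_b(\theta)\qquad\text{for all }\theta\in S. \tag{2}$$

The common value is the *rate* of the clock at $\theta$. One should read $\psi_a(o)$ as the probability of leaving $a$ for $b$ after observing $o$.

Let $\mathrm{sil}(S)$ be the set of states in $S$ at which every clock on $S$ has rate zero. The environment can silence all these clocks by staying in $\mathrm{sil}(S)$, but new clocks may exist on that smaller set. We therefore iterate:

$$S_0\triangleq\Theta,\qquad S_i\triangleq\mathrm{sil}(S_{i-1}). \tag{3}$$

The depth of the pair is the least $i$ with $S_i=\emptyset$. It is $\infty$ if the chain stops at a nonempty set $S=\mathrm{sil}(S)$. The *depth $d$ of the game* is the largest depth of a pair. Deciding whether $\theta\in\mathrm{sil}(S)$ is a linear program, so $d$ can be computed efficiently.

In a bandit game, membership in $S_i$ depends only on $\theta^0$. Indeed, if this holds for $S_{i-1}$, then the rate of a clock on $S_{i-1}$ is a function of $(\theta^0,\theta^a)$ and also of $(\theta^0,\theta^b)$, hence of $\theta^0$ alone.

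### C. A Game of Each Depth

Fix a finite $d\ge1$. The shared state is a pair $(l,x)$, where $l\in[d]$ and $x$ is an arm, and each $\theta^a$ is a bit. Every arm reports a loss of type $l$ with probability $1/3$. If $l<d$, arm $x$ also reports a loss of type $l+1$ with probability $1/3$. Otherwise the frame is delivered, earns $\theta^a$, and reports the local state. Losses earn zero and are the free observations. This is a revealing bandit game.

Consider a clock on $\{l\ge i\}$. For $i\le l<d$, condition (2) at the shared states $(l,a)$ and $(l,b)$ reads

$$\psi_a(l)+\psi_a(l+1)=\psi_b(l),\qquad \psi_a(l)=\psi_b(l)+\psi_b(l+1).$$

Hence $\psi_a(l+1)=\psi_b(l+1)=0$. The indicator of a type-$i$ loss is a clock on this set, with positive rate exactly when $l=i$. Thus $S_i=\{l>i\}$ and the depth is $d$.

The case $d=2$ describes a jammer that can imitate an ordinary outage on one arm, but risks an identifiable loss on every arm whenever it is active.

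## III. Algorithm Design

BALSA has two parts. A handover rule decides *when* to switch, and an exponential-weights learner decides *where*.

### A. Balanced Handovers

A *handover rule of length $L$* specifies, for each ordered pair $a\ne b$, a randomized stopping time $\tau_{ab}\in[L-1]$. In a window of $L$ slots, the server plays $a$ through slot $\tau_{ab}$ and $b$ afterwards. The rule has *defect at most $\gamma$* if, for all pairs and all state sequences in the window,

$$\sum_{t=1}^L\big|\Pr(\tau_{ab}\ge t)-\Pr(\tau_{ba}\ge t)\big|+\Pr(O_{\tau_{ab}}\notin F_{ab})\le\gamma. \tag{4}$$

Suppose $d<\infty$ and fix a pair. Say that $\theta$ has *level* $i$ if $\theta\in S_{i-1}\setminus S_i$. An average of clocks is a clock. So for each $i\in[d]$ there is a clock $\psi^i$ on $S_{i-1}$ whose rate is at least $h$ on all states of level $i$, where $h\in(0,1]$ depends only on the game.

Given integers $L_1\ge\dots\ge L_d\ge 1$, set $L=dL_1+2$ and $\sigma_1=1$. For $i<d$, draw $\sigma_{i+1}-\sigma_i$ independently and uniformly from $[L_i]$, and set $\sigma_{d+1}=\sigma_d+L_d$. *Phase $i$* consists of the slots $\sigma_i\le t<\sigma_{i+1}$. In phase $i$, the server leaves $a$ after slot $t$ with probability

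$$\frac1d\sum_{j\le i}\psi^j_a(O_t). \tag{5}$$

If it reaches slot $\sigma_{d+1}$ on arm $a$, it is *forced* to leave after that slot. The reverse handover uses the functions $\psi_b^j$.

We take $L_d=\lceil (d/h)\log T\rceil$ and an integer $g\ge1$, and use one of two versions.

*1) Plain version:* Set $L_{i-1}=gL_i^2$.

*2) Completed version, for revealing games:* Set $L_{i-1}=gL_i$, and modify the clocks first. For each $x\in\{a,b\}$ and each local state $\zeta$ of $x$ whose shared part lies outside $S_{i-1}$, pick an observation $o_\zeta$ that identifies $\zeta$. Increase $\psi_x^i(o_\zeta)$ until $W_x\psi^i_x=1$ at $\zeta$. Then multiply all the functions, and $h$, by one constant so that their values lie in $[0,1]$. The modified $\psi^i$ satisfies (2) on all of $\Theta$, and it can trigger a non-free switch only in states outside $S_{i-1}$.

### B. Exponential Weights over Random Windows

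Divide time into $J=\lfloor T/L\rfloor$ windows, and keep the last arm in any remaining slots. Toss a fair coin $\chi_j$ for each window. It is a *measuring window* if $\chi_j=1$ and a *handover window* otherwise. A *round* is a possibly empty run of measuring windows, followed by a handover window or by the end of play.

Let $w_1$ be uniform on the arms and draw $B_1\sim w_1$. In round $e$, the server plays $B_e$ in the measuring windows and records the total loss $\Lambda_e=\sum_t(1-r(B_e,O_t))$ over those windows. It then makes the Exp3 update [16]

$$w_{e+1}(a)\propto w_e(a)\exp\big(-\eta\widehat\ell_e(a)\big),\qquad \widehat\ell_e(a)=\frac{\Lambda_e\mathbb 1\{B_e=a\}}{w_e(a)},\qquad \eta=\sqrt{\frac{\log K}{KLT}}.$$

It draws $B_{e+1}\sim w_{e+1}$ and uses the handover window to move from $B_e$ to $B_{e+1}$, staying put if they are equal. Observations from handover windows never enter the weights.

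## IV. Minimax Regret Guarantee

Lemmas 1 and 2 give the upper bound, and Lemmas 3–5 give the lower bound. We first relate regret to the defect.

**Lemma 1.** *With a handover rule of length $L$ and defect at most $\gamma$, BALSA satisfies*

$$\mathrm{Reg}(T)\le4\sqrt{KLT\log K}+\gamma T/L+L.$$

*Proof.* Let $a^*$ be the best arm and let $\ell_j(a)$ be the sum of $1-r_a(\theta_t)$ over window $j$. Let $e(j)$ be the round containing window $j$, and put $G_j=\langle w_{e(j)},\ell_j\rangle-\ell_j(a^*)$.

Condition on the coins, and let $n_e$ be the number of measuring windows in round $e$. Then $\widehat\ell_e(a)$ is unbiased for the loss of $a$ in those windows, and $\mathbf E\sum_a w_e(a)\widehat\ell_e(a)^2\le K(Ln_e)^2$. The exponential-weights inequality for nonnegative losses gives

$$\mathbf E\sum_j\chi_jG_j\le\frac{\log K}{\eta}+\frac{\eta KL^2}{2}\,\mathbf E\sum_e n_e^2 .$$

The sum $\sum_e n_e^2$ counts ordered pairs of measuring windows in the same run. Its mean is at most $J(\frac12+2\sum_{k\ge1}2^{-k-1})=\frac32J$. Since $G_j$ is determined before window $j$, it is independent of $\chi_j$. Therefore

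$$\mathbf E\sum_jG_j\le\frac{2\log K}{\eta}+\frac32\eta KLT. \tag{6}$$

It remains to compare the server's loss in window $j$ with $\langle w_e,\ell_j\rangle$, where $e=e(j)$. Given the coins, the two agree in expectation in a measuring window.

For a handover window, let $\Phi(a,b)\in[0,L]$ be the expected loss of a handover from $a$ to $b$, excluding the switching cost, with $\Phi(a,a)=\ell_j(a)$. The event $\{\tau_{ab}\ge t\}$ is decided before slot $t$. Numbering slots within the window, we get

$$\Phi(a,b)=\ell_j(b)+\sum_t\Pr(\tau_{ab}\ge t)\big(r_b(\theta_t)-r_a(\theta_t)\big).$$

By (4), $\Phi(a,b)+\Phi(b,a)\le\ell_j(a)+\ell_j(b)+\gamma$. Hence

$$\sum_{a,b}w_e(a)w_e(b)\Phi(a,b)\le\langle w_e,\ell_j\rangle+\gamma/2. \tag{7}$$

The destination is drawn from $w_{e+1}$ rather than $w_e$. The update lowers only the probability of $B_e$, so the total variation distance between them is

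$$w_e(B_e)-w_{e+1}(B_e)\le w_e(B_e)\big(1-\exp(-\eta\widehat\ell_e(B_e))\big)\le\eta\Lambda_e .$$

This adds at most $\eta L\sum_e\Lambda_e\le\eta LT$ over all rounds.

Each handover has expected switching cost at most $\gamma$, and there are $J/2$ handover windows in expectation. The leftover slots contribute at most $L$. Combining these terms with (6) and (7), and using $K\ge2$,

$$\mathrm{Reg}(T)\le\frac{2\log K}\eta+2\eta KLT+\gamma J+L.$$

Substituting $\eta$ finishes the proof. □

**Lemma 2.** *Both handover rules of Section III-A have defect at most $d^3/(hg)+1/T$.*

*Proof.* Condition on $\sigma=(\sigma_i)_i$. Let $H_a(t)$ and $H_b(t)$ be the expectations of (5) in the two directions. For a slot $t$ in phase $i$:

- if its level is at least $i$, then $H_a(t)=H_b(t)$ and any switch after this slot is free;
- if its level is at most $i$, then $H_a(t),H_b(t)\ge h/d$.

The second property holds throughout phase $d$. So a forced switch has probability at most $(1-h/d)^{L_d}\le1/T$.

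Couple the two directions using i.i.d. uniform variables $U_t$, independent of $\sigma$. Let $\tau_{ab}$ be the first $t<\sigma_{d+1}$ with $U_t\le H_a(t)$, or $\sigma_{d+1}$ if there is none, and define $\tau_{ba}$ likewise. For $2\le i\le d$, let $E_i$ be the event that $\min(\tau_{ab},\tau_{ba})$ lies in phase $i$ and has level below $i$.

Let $\rho_i$ be the first slot $t\ge\sigma_{i-1}$ of level below $i$ with $U_t\le h/d$, or $\infty$ if there is none. Both stopping times are at most $\rho_i$. Summing over the slots of phase $i$ with level below $i$,

$$\Pr(E_i\mid\sigma)\le\sum_t\Pr(\rho_i\ge t\mid\sigma)=\frac dh\sum_t\Pr(\rho_i=t\mid\sigma)\le\frac dh\Pr(\sigma_i\le\rho_i<\sigma_i+L_i\mid\sigma).$$

Given $\sigma_{i-1}$ and $(U_t)_t$, the slot $\rho_i$ is fixed, while $\sigma_i$ is uniform over $L_{i-1}$ values. Hence

$$\Pr(E_i)\le\frac dh\cdot\frac{L_i}{L_{i-1}}. \tag{8}$$

In the plain version, every unforced switch is free. The stopping times can differ only on some $E_i$, and then by at most $\sigma_{d+1}-\sigma_i\le dL_i$. So the sum in (4) is at most

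$$\mathbf E|\tau_{ab}-\tau_{ba}|\le\frac{d^2}h\sum_{i=2}^d\frac{L_i^2}{L_{i-1}}\le\frac{d^3}{hg}.$$

In the completed version, $H_a=H_b$ everywhere, so the sum in (4) vanishes. An unforced switch can be non-free only on some $E_i$. By (8), this has probability at most $d^2/(hg)$. □

The lower bound starts from the following result on ordinary switching costs.

**Lemma 3** (Dekel et al. [3])**.** *There is an absolute constant $c_0>0$ with the following property. For $T\ge6$ and $\lambda\in(0,1]$, there is a random sequence of reward vectors $u_t\in[0,1]^2$ on which every two-armed bandit policy satisfies*

$$\mathrm{Reg}_u+\lambda\,\mathbf E[\mathsf{Sw}+1]\ge c_0\lambda^{1/3}T^{2/3}/\log T .$$

*Here $\mathrm{Reg}_u$ is the expected regret without switching costs, and $\mathsf{Sw}$ is the number of switches.*

*Proof.* We record how the dependence on $\lambda$ follows from [3]. It suffices to treat deterministic policies. In their construction, a uniformly chosen arm is better by $\epsilon\le1/6$ before rewards are clipped to $[0,1]$. By their Lemmas 1–3, no clipping occurs with probability at least $5/6$, and the observation laws under the two choices of the better arm are at total variation distance $O\big(\epsilon\sqrt{\mathbf E[\mathsf{Sw}+1]\log^3T}\big)$.

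If this distance is at most $1/3$, the worse arm is played at least $T/3$ times in expectation, so $\mathrm{Reg}_u\ge\epsilon T/6$. Otherwise $\mathbf E[\mathsf{Sw}+1]=\Omega(\epsilon^{-2}\log^{-3}T)$. Take $\epsilon=(\lambda/T)^{1/3}/(9\log_2T)$. □

Next, we certify that clocks are missing.

**Lemma 4.** *For every pair $a\ne b$ and every $S\subseteq\Theta$, there is a real function $f_S$ supported on $S$ such that*

$$f_SW_a(o)\ge\mathbb 1_{\mathrm{sil}(S)}W_a(o)\quad(o\in F_{ab}),\qquad -f_SW_b(o)\ge\mathbb 1_{\mathrm{sil}(S)}W_b(o)\quad(o\in F_{ba}).$$

*Proof.* Suppose this linear system is infeasible. Farkas' lemma then gives nonnegative multipliers $\psi_a$ on $F_{ab}$ and $\psi_b$ on $F_{ba}$ that satisfy (2) and

$$\sum_{\theta\in\mathrm{sil}(S)}\big(W_a\psi_a(\theta)+W_b\psi_b(\theta)\big)>0.$$

After rescaling, they form a clock on $S$ with positive rate somewhere on $\mathrm{sil}(S)$, a contradiction. □

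We state the lower bound for general games, since Section V needs that form. Call the pair $a,b$ *contested in $S$* if there are $r_0\ge0$, $\Delta>0$ and distributions $P_{ij}$ on $S$, for $i,j\in\{0,1\}$, with two properties when $\theta\sim P_{ij}$:

- **(C1)** Arms $a$ and $b$ have mean rewards $r_0+i\Delta$ and $r_0+j\Delta$. Every other arm has mean reward at most $r_0$.
- **(C2)** The observation law of $a$ depends only on $i$, and that of $b$ only on $j$. The law of each other arm depends on at most one of $i,j$.

Define $\beta(k)\triangleq\frac{2k-1}{3k-1}$ and $\beta(\infty)\triangleq\frac23$.

**Lemma 5.** *Fix a pair $a\ne b$ in any game.*

*(a) If it is contested in $S_k$ for some $k\ge0$, then $\mathrm{Reg}^*(T)=\Omega(T^{\beta(k+1)}/\log^2T)$.*

*(b) If it is contested in a set $S=\mathrm{sil}(S)$, then $\mathrm{Reg}^*(T)=\Omega(T^{2/3}/\log T)$.*

*Proof.* *Step 1: combining the certificates.* In case (a), take $\delta\in(0,1]$, to be chosen later, and set

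$$S=S_k,\qquad s=\delta^k,\qquad \nu=\sum_{i=0}^k\delta^{k-i}\mathbb 1_{S_i},\qquad f=\sum_{i=0}^{k-1}\delta^{k-i}f_{S_i}.$$

In case (b), set $\delta=1$, $s=0$, $\nu=\mathbb 1_S$ and $f=f_S$.

In both cases $\nu\ge1$ on $S$. Also $|f|\le C\nu$ and $\sum_\theta\nu(\theta)\le C$, for a constant $C$ independent of $\delta$. Lemma 4 gives

$$fW_a(o)\ge\delta\,\nu W_a(o)-\delta s\,\mathbb 1_\Theta W_a(o)\qquad(o\in F_{ab}). \tag{9}$$

The same holds with $(-f,W_b,F_{ba})$ in place of $(f,W_a,F_{ab})$.

Fix a constant $\kappa>0$ with

$$\kappa(C+1)\le\min\{1/32,\ c_{\min}/8,\ \Delta/16\}.$$

Put $\pi=\kappa\sum_\theta\nu(\theta)$ and $D=(1-\pi)\Delta$. Then $\Delta/2\le D\le1$ and $\pi\le D/8$.

*Step 2: the trace.* Draw $(u_t(a),u_t(b))_t$ from Lemma 3 with $\lambda=2\kappa^2\delta$. Independently, draw i.i.d. variables $\omega_t\in\Theta\cup\{*\}$ with $\Pr(\omega_t=\theta)=\kappa\nu(\theta)$.

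Let $\xi_t=\kappa f(\omega_t)/\nu(\omega_t)$ if $\omega_t\ne*$, and $\xi_t=0$ otherwise. Then $|\xi_t|\le1/32$. Let $\bar\xi=\mathbf E\xi_1$ and $\xi_0=\bar\xi$. For $x\in\{a,b\}$, define

$$z_x=\frac\kappa D\sum_\theta\nu(\theta)r_x(\theta),\qquad v_t(x)=\frac14+\frac{u_t(x)}2-z_x+\mathbb 1\{x=a\}(\xi_{t-1}-\bar\xi).$$

Since $0\le z_x\le1/8$, we have $v_t(x)\in[0,1]$.

If $\omega_t\ne*$, set $\theta_t=\omega_t$. Otherwise draw independent bits $i,j$ with means $v_t(a),v_t(b)$, and draw $\theta_t\sim P_{ij}$. This trace does not depend on the server's actions, so it suffices to bound the regret averaged over it.

Let $\mathcal H_t$ consist of $u$, all variables from slots before $t$, and $A_t$. Put $R_0=(1-\pi)r_0+D/4$. By (C1), given $\mathcal H_t$, arm $x\in\{a,b\}$ has mean reward

$$R_0+\frac D2u_t(x)+D\,\mathbb 1\{x=a\}(\xi_{t-1}-\bar\xi)\ \ge\ \frac D8. \tag{10}$$

Every other arm has mean reward at most $\pi+(1-\pi)r_0\le R_0-D/8$.

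*Step 3: simulation.* Let $\phi(a)=a$ and $\phi(b)=b$. For any other arm $x$, let $\phi(x)=a$ if its law in (C2) depends only on $i$, and $\phi(x)=b$ otherwise.

A two-armed player can simulate the server. It draws the $\omega_t$ itself, plays $\phi(A_t)$, and observes $u_t(\phi(A_t))$. By (C2), this is enough to sample $O_t$ with the correct law. Let $\mathrm{Reg}_u$ and $\mathsf{Sw}$ refer to this player.

Let $\mathsf{Bad}$ count the slots with $A_t\notin\{a,b\}$, and let $\mathsf{Dir}$ count the direct switches between $a$ and $b$. Then $\mathsf{Sw}\le\mathsf{Dir}+2\,\mathsf{Bad}$.

Compare the server with whichever of $a,b$ has the larger total of $u_t$. Writing $\mathsf{Cost}$ for the total switching cost, (10) gives

$$\mathbf E\,\mathrm{Reg}(T)\ge\frac D2\mathrm{Reg}_u+\frac D8\mathbf E\,\mathsf{Bad}+\mathbf E\,\mathsf{Cost}-D\sum_{t<T}\mathbf E\big[(\xi_t-\bar\xi)\mathbb 1\{A_{t+1}=a\}\big].$$

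Since $\xi_t$ is independent of $A_t$, the last term, including its sign, equals

$$D\sum_{t<T}\mathbf E\big[(\xi_t-\bar\xi)\big(\mathbb 1\{A_t=a\}-\mathbb 1\{A_{t+1}=a\}\big)\big].$$

The part containing $\bar\xi$ telescopes and is at least $-1$. In the rest, transitions involving a third arm contribute at least $-D\,\mathbf E\,\mathsf{Bad}/16$. Let $I_t$ be $1$ if $(A_t,A_{t+1})=(a,b)$, $-1$ if it is $(b,a)$, and $0$ otherwise. Then

$$\mathbf E\,\mathrm{Reg}(T)\ge\frac D2\mathrm{Reg}_u+\frac D{16}\mathbf E\,\mathsf{Bad}+\mathbf E\Big[\mathsf{Cost}+D\sum_{t<T}\xi_tI_t\Big]-1. \tag{11}$$

*Step 4: the price of a direct switch.* Condition on $\mathcal H_t$ with $A_t=a$. Let $\psi(o)$ be the probability that the server plays $b$ next if $O_t=o$. Then

$$\mathbf E[\xi_tI_t\mid\mathcal H_t]=\kappa^2\sum_o\psi(o)\,fW_a(o).$$

The conditional law of $\theta_t$ lies between $\kappa\nu$ and $\nu$ pointwise. Indeed, it equals $\kappa\nu$ off $S$, and it lies between $\kappa\nu$ and $1\le\nu$ on $S$.

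By (10), after a switch to $b$ the next reward is positive with conditional probability at least $D/8$. By (1), the expected cost of this transition is therefore at least

$$\frac{c_{\min}D\kappa}{8}\sum_{o\notin F_{ab}}\psi(o)\,\nu W_a(o).$$

Add this to $D\,\mathbf E[\xi_tI_t\mid\mathcal H_t]$. For $o\notin F_{ab}$, the coefficient of $\psi(o)$ is at least

$$D\kappa\,(c_{\min}/8-\kappa C)\,\nu W_a(o)\ge D\kappa^2\delta\,\nu W_a(o).$$

For $o\in F_{ab}$ we use (9). The total is at least

$$D\kappa^2\delta\Big(\sum_o\psi(o)\,\nu W_a(o)-s|\Theta|\Big)\ge D\kappa^2\delta\big(\Pr(A_{t+1}=b\mid\mathcal H_t)-s|\Theta|\big).$$

The case $A_t=b$ is identical, with $-f$ in place of $f$. Summing over $t$, the expected bracket in (11) is at least $D\kappa^2\delta(\mathbf E\,\mathsf{Dir}-s|\Theta|T)$.

Since $2\kappa^2\delta\le1/16$ and $\mathsf{Sw}\le\mathsf{Dir}+2\,\mathsf{Bad}$, Lemma 3 yields

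$$\mathbf E\,\mathrm{Reg}(T)\ge\frac D2\big(\mathrm{Reg}_u+\lambda\,\mathbf E\,\mathsf{Sw}\big)-|\Theta|\delta sT-1\ge\frac{c_1\delta^{1/3}T^{2/3}}{\log T}-|\Theta|\delta sT-2,$$

where $c_1>0$ does not depend on $\delta$ or $T$. This proves (b).

For (a), take $\delta=T^{-1/(3k+2)}/\log^3T$. The first term becomes $c_1T^{\beta(k+1)}/\log^2T$, and the second becomes $|\Theta|T^{\beta(k+1)}/\log^{3k+3}T$, which is of lower order. □

We can now state the classification.

**Theorem 1.** *Consider a bandit game of depth $d$.*

*(i) If $d\in\{1,2,\infty\}$, or if the game is revealing, then*

$$\mathrm{Reg}^*(T)=\widetilde\Theta\big(T^{\beta(d)}\big),\qquad \beta(d)=\frac{2d-1}{3d-1},\quad\beta(\infty)=\frac23.$$

*(ii) For every finite $d$, $\mathrm{Reg}^*(T)$ is $\widetilde\Omega(T^{\beta(d)})$ and $\widetilde O(T^{\beta(2^{d-1})})$.*

*Consequently, $\mathrm{Reg}^*(T)$ is $\widetilde\Theta(T^{1/2})$ if and only if $d=1$, is $\widetilde\Theta(T^{3/5})$ if and only if $d=2$, and is $\widetilde\Theta(T^{2/3})$ if and only if $d=\infty$. Every exponent $\beta(d)$ occurs.*

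*Proof.* For the upper bounds, first let $d<\infty$. Put $k=2^{d-1}$ for the plain handover and $k=d$ for the completed one. In both cases $L\ge g^{k-1}$ and $L=\widetilde O(g^{k-1})$. Lemmas 1 and 2 give

$$\mathrm{Reg}(T)=\widetilde O\big(\sqrt{g^{k-1}T}+T/g^k+g^{k-1}\big).$$

With $g=\lceil T^{1/(3k-1)}\rceil$, this is $\widetilde O(T^{\beta(k)})$. In any game, the rule $\tau_{ab}=1$ has defect at most $1$. Taking $L=\lceil T^{1/3}\rceil+1$ then recovers the $O(T^{2/3})$ bound of [2].

For the lower bounds, each nonempty $S_i$ contains all states with some fixed shared part $\theta^0$. Fix that $\theta^0$, let $r_0=0$, and put every arm other than $a,b$ in a zero-reward state. For small $\Delta>0$, we can mix the private states of $a$ and $b$ independently to give each mean reward $0$ or $\Delta$. So the pair is contested in every nonempty $S_i$. Apply Lemma 5(a) with $k=d-1$, or Lemma 5(b), to a pair of depth $d$.

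The equivalences hold because $\beta$ is strictly increasing and is below $2/3$ at finite arguments. Section II-C realizes every finite depth with a revealing game, and ordinary switching costs have infinite depth. □

**Remark 1** (reading the criterion)**.** Suppose there is no shared state. Then every clock on $\Theta$ has a constant rate, so $d$ is $1$ or $\infty$. We have $d=1$ exactly when each $F_{ab}$ contains a randomized event whose probability is positive and does not depend on the state, that is, an *ancillary* event. Frequent free switches are not enough. For example, the adversarial bandit with binary rewards keeps regret $\widetilde\Theta(T^{2/3})$ when every switch after a zero is free. The intermediate exponents require a shared state, which lets the environment make a reliable clock rare.

## V. Application to Panoramic Scene Delivery

### A. Setup

As in [1], an arm is a pair $(m,n)$ of a quality level and a portion, and $K=MN$ with $M,N\ge2$. The bit $X_n(t)$ indicates viewport coverage, $Y_{mn}(t)$ indicates a successful transmission, and $Z_{mn}(t)=X_n(t)Y_{mn}(t)$. The reward is $q_mZ_{mn}(t)$, scaled so that $0<q_1<\dots<q_M\le1$. A quality change between two delivered frames costs $\alpha_C\in(0,1]$.

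With *one-bit feedback*, which LOBOS uses, the server sees $Z$ for the arm it played. With *two-bit feedback*, it sees $X$ and $Y$ for that arm.

Fix $p\in(0,1)$. Call a factor, $X$ or $Y$, *arbitrary* if it is any sequence fixed in advance. Call it *$p$-random* if it is i.i.d. over time and equals zero with probability at least $p$ on every arm. The server knows $p$ and which factor is random, but not its law.

### B. The Value of the Second Bit

**Theorem 2.**

*(i) Suppose one factor is $p$-random and the other is arbitrary. With two-bit feedback, there is a policy with*

$$\mathrm{Reg}(T)=O\big(p^{-1}\sqrt{KT\log K\log T}\big),$$

*with an absolute implied constant. With probability at least $1-1/T$ it pays no switching cost. The minimax regret is $\widetilde\Theta(T^{1/2})$.*

*(ii) In the same setting with one-bit feedback, the minimax regret is $\widetilde\Theta(T^{2/3})$. The lower bound holds even if the server is told the law of the random factor.*

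*(iii) If both factors are arbitrary, the minimax regret is $\widetilde\Theta(T^{2/3})$ with either feedback.*

*Proof.* *Upper bounds.* The rule $\tau_{ab}=1$ uses no knowledge of the laws and gives $O(T^{2/3})$ in all cases.

For (i), let $p_a\ge p$ be the unknown probability that the random factor is zero on arm $a$. Set $L=2\lceil2p^{-2}\log T\rceil$. For each arm, store a tape of $L/2$ bits, initially all zero. In a handover from $a$ to $b$, let $\tau_{ab}$ be the first $t\le L/2$ at which both the observed random factor and the $t$-th bit of $b$'s tape are zero. If there is none, let $\tau_{ab}=L/2$. Then overwrite $b$'s tape with the values of the random factor in the last $L/2$ slots of the window.

The sequence $(w_e,B_e)_e$ does not depend on observations in handover windows. Conditionally on it and on the coins, a recorded tape is thus an i.i.d. sample, independent of the window in which it is read. So $\tau_{ab}$ is geometric with parameter $p_ap_b$, truncated at $L/2$, and this law is symmetric in $a$ and $b$. The switch is non-free with probability at most $(1-p^2)^{L/2}\le T^{-2}$, and this bound also holds for an initial tape.

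The proof of Lemma 1 therefore applies with $\gamma=T^{-2}$. The only exceptions are the at most $K$ windows that read an initial tape, which add at most $KL$. This gives the stated bound when $KL\le T$, and otherwise it follows from $\mathrm{Reg}(T)\le2T$. A union bound gives the claim about switching costs.

*Lower bounds.* Let $\Theta=\{1,2,3\}$ and $y=1-p$. We use one instance for each choice of the random factor.

- *Arbitrary motion.* Let $X_n=\mathbb 1\{\theta\le\min(n,2)\}$. Let $Y_{mn}$ have mean $y$ if $m+n\le3$, and be zero otherwise. Take $a=(2,1)$ and $b=(1,2)$.
- *Arbitrary channel.* Let every $X_n$ have mean $y$, and let $Y_{mn}=\mathbb 1\{n=1,\ m+\theta\le3\}$. Take $a=(2,1)$ and $b=(1,1)$.

In both instances, $a$ has mean reward $yq_2\mathbb 1\{\theta=1\}$ and $b$ has mean reward $yq_1\mathbb 1\{\theta\le2\}$. Set $r_0=yq_1^2/q_2$ and $\Delta=yq_1-r_0>0$, and define

$$P_{ij}(\theta=1)=\frac{r_0+i\Delta}{yq_2},\qquad P_{ij}(\theta\le2)=\frac{r_0+j\Delta}{yq_1}.$$

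These are valid distributions, because the first probability is at most $q_1/q_2$ and the second lies in $[q_1/q_2,1]$.

The only other arm with positive reward is $(1,1)$ in the first instance, and its mean is at most $r_0$. Under either feedback, each arm's observation law depends on at most one of the two probabilities above. So the pair is contested in $\Theta$, and Lemma 5(a) with $k=0$ gives the lower bound in (i).

With one-bit feedback, the only free observation for this pair is $Z=0$. Its probabilities in the three states are $(1-y,1,1)$ on $a$ and $(1-y,1-y,1)$ on $b$. These vectors are not proportional, so the only clock on $\Theta$ is zero. Hence $\mathrm{sil}(\Theta)=\Theta$, and Lemma 5(b) gives (ii).

For (iii), use the second instance with $y=1$. Then $X\equiv1$, the two kinds of feedback coincide, and the same argument applies. □

The hard instances have the natural monotonicity: larger portions cover more often, and larger frames are never easier to transmit. Parts (i) and (ii) also offer the server exactly the same free switches. The second bit matters because it identifies the losses whose timing the environment could not choose.

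## VI. Concluding Remarks and Future Work

Opportunistic switching improves the exponent $2/3$ in a finite bandit game exactly when the game has finite depth, and it restores the exponent $1/2$ exactly when the depth is one. For panoramic delivery with one arbitrary cause of loss, separating the two feedback signals makes the whole difference between these rates.

Three questions remain. For non-revealing games with $3\le d<\infty$, our bounds do not meet, and we do not know whether the depth alone determines the exponent. We have not determined the optimal dependence on $K$ or $p$. Finally, our objective omits the long-term variance, and it would be useful to classify objectives that measure variance over a sliding window.
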